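\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\def\ann{\mathop{\sf ann}}
\def\dist{\mathop{\sf dist}}
\def\supp{\mathop{\sf supp}}
\def\im{\mathop{\rm Im}}
\def\re{\mathop{\rm Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eop}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{The Smooth Degree of Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent We determine when the smooth solutions of a linear constant coefficient system of PDE can be prescribed arbitrarily on the compact subsets of a linear subspace. The criterion is algebraic. It applies to every system, to subspaces of every codimension, and to any finite set of data given by constant coefficient operators. The resulting degree of autonomy is the least dimension of a real subspace whose real translates all pass within a bounded distance of the characteristic variety. For square, homogeneous and generic systems, but not for all systems, the degree is unchanged if the data are prescribed on the whole subspace. A generic non-elliptic system of $\ell \geq k$ equations of a given positive order in $k$ unknowns has degree of autonomy $\ell-k+1$ if its coefficients are real, and $2(\ell-k+1)$ if they are complex.
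\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 35E20, 35N05, 93B25, 14P10}

\section{Introduction}

This paper is about the {\em degree of autonomy} of a system of linear partial differential equations with constant coefficients. Following Willems \cite{w}, we identify the system with its behavior, the set of its smooth solutions $w:\R^n\to\C^k$. These solutions are the trajectories, their components are the attributes, and the equations are the laws.

An autonomous system has no attribute that can be chosen at will on all of $\R^n$. An attribute might still be chosen at will on a subspace, as the displacement of a string can be at one instant. The degree of autonomy is the least codimension of such a subspace. For difference equations on $\mathbb{Z}^n$ it equals the codimension of the characteristic variety, by Wood-Rogers-Owens \cite{wo} and Napp-Rocha \cite{d}. Shankar and Rocha \cite{sr} deduce that it equals $\ell-k+1$ for a generic system with $\ell\geq k$ laws, if this number is at most $n$. They close by noting that there is no corresponding theorem for general systems of PDE, and that such a theorem would carry their genericity results over.

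For smooth trajectories the codimension of the characteristic variety is the wrong answer. The wave, Schr\"odinger, heat and Laplace equations in the plane all have a curve as characteristic variety. Solutions of the first two take arbitrary values on a suitable line, and solutions of the last two do so on no line. The restriction of a harmonic function to a line obeys no law, but it is analytic. Pal and Pillai \cite{pp1,pp2} study the laws that restrictions obey, and observe that a restricted system need not be the full solution set of its laws. Our question is which functions do occur as restrictions, and specifically when all of them occur.

This is an existence question for a Cauchy problem. For one equation and complete data on a non-characteristic hyperplane, it is answered by G\aa rding's hyperbolicity condition \cite{g}. H\"ormander \cite{hc}, \cite[Section 12.8]{h} treats one equation in a half space whose boundary may be characteristic. For systems and subspaces of any codimension, Boiti and Nacinovich \cite{bn} show that the complete Cauchy problem is solvable exactly when a Phragm\'en-Lindel\"of principle holds on the characteristic variety, and they compare this principle with H\"ormander's condition. To calculate the degree of autonomy we need something different. Only part of the Cauchy data is to be prescribed, and the criterion must be explicit enough to be optimised over all subspaces.

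Theorem 3.1 gives such a criterion, for data prescribed on compact sets. It places no hypothesis on the system, the subspace, or the constant coefficient operators that define the data. The data of the exponential solutions form a finite covering of an open part of frequency space. The criterion asks that the sheets which carry a solution of bounded growth rate span the space of data. We also show that when it fails, some smooth datum is not attained even by the germ of a solution.

The form of the criterion is modelled on H\"ormander's, and so is the idea of working on balls that avoid a discriminant and interpolating from there. In our setting, however, the admissible frequencies may fill only a very thin set. We select them semialgebraically, and use Schottky's theorem to continue the selection to complex balls with uniform bounds.

The degree of autonomy of every system follows (Theorem 3.2). It is the least dimension of a subspace $N\subset\R^n$ such that
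\[
\sup_{\xi\in\R^n}\dist(\xi+N,V)<\infty ,
\]
where $V\subset\C^n$ is the characteristic variety. For square systems and for homogeneous systems, the same number results if the data are prescribed on the entire subspace. An example shows that this is not so for every system.

We then evaluate the formula for a generic system of a given order with $\ell\geq k$ (Theorem 4.1). If the system is not elliptic, its degree of autonomy is $\ell-k+1$ for real coefficients and $2(\ell-k+1)$ for complex coefficients. Here too the data can be prescribed on the entire subspace. A nonzero elliptic system has degree $n$. So the formula of \cite{sr} survives for real non-elliptic systems, but there need be no single generic value, and a generic controller need not be the strongest with its number of laws (Theorem 5.1).

\medskip
\noindent Remark: We consider only arbitrary data. Data subject to compatibility equations on the subspace are not treated here.

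\section{The waves of a system}

The ring $A=\C[\zeta_1,\ldots,\zeta_n]$ acts on $C^\infty(\R^n)$ through $D=-i\partial$. Let $R$ be an $\ell\times k$ matrix over $A$, and let $M$ be the quotient of $A^k$ by its rows. The behavior $\B$ is the kernel of $R(D)$ in $C^\infty(\R^n)^k$. It is a Fr\'echet space with the seminorms
\[
\|w\|_{s,r}=\max\{|D^\alpha w(x)| : |\alpha|\leq s,\ |x|\leq r\}.
\]
The characteristic variety $V$ is the set of $\zeta\in\C^n$ at which $R(\zeta)$ has rank less than $k$. It is the union of the {\em associated varieties}, those of the associated primes of $M$. A {\em wave} of frequency $\zeta$ is a trajectory $P(x)e^{ix\cdot\zeta}$ with $P\in\C[x]^k$. The dot product is always bilinear. We use the Fundamental Principle in the following form; see \cite{e,p}, \cite[Chapter 8]{bj} and \cite{o}.

\medskip
\noindent Theorem (Ehrenpreis, Palamodov): There are finitely many pairs $(V_\nu,P_\nu)$, with $V_\nu$ an associated variety and $P_\nu\in\C[\zeta,x]^k$, having the following properties. For $\zeta\in V_\nu$, the function $P_\nu(\zeta,x)e^{ix\cdot\zeta}$ is a wave. Every smooth solution near the ball $|x|\leq r$ is given on this ball by
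\begin{equation}\label{fp}
w(x)=\sum_\nu\int_{V_\nu}P_\nu(\zeta,x)e^{ix\cdot\zeta}\,d\mu_\nu,
\quad\text{where } \int(1+|\zeta|)^se^{r|\im\zeta|}\,d|\mu_\nu|<\infty \text{ for all } s.
\end{equation}
Moreover, $C^\infty(\R^n)$ is an injective cogenerator over $A$.

\medskip
Let $S\subset\R^n$ be a subspace of dimension $m\geq1$. We choose orthonormal coordinates $x=(x',x'')$ with $S=\{x''=0\}$, and write $\pi(\zeta)=\zeta'$ for the projection $\C^n\to\C^m$. A $p\times k$ matrix $Q$ over $A$ specifies the data to be prescribed. It defines the {\em trace}
\[
T:\B\longrightarrow C^\infty(S)^p,\qquad Tw=(Q(D)w)|_S .
\]
For a compactly supported distribution $u\in\mathcal{E}'(S)^p$, we write $\hat u(z)=\langle u,e^{ix'\cdot z}\rangle\in\C^p$.

We first describe the traces of waves. Call an associated variety $W$ {\em dominant} if $\pi(W)$ is dense in $\C^m$. Let $\F$ be the function field of such a $W$, and regard $\zeta$ as an element of $\F^n$. Set
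\[
\mathcal{T}=\{(Q(\zeta+D)P)|_{x''=0} : P\in\F[x]^k,\ R(\zeta+D)P=0\}\subset\F[x']^p,
\qquad Y=\mathcal{T}\cap\F^p .
\]
The vectors of the reduced row echelon basis of the $\F$-space $Y$ are the {\em amplitudes} of $W$. For each amplitude $a$ we fix a $P_a\in\F[x]^k$ that gives rise to it. We also fix a dense Zariski open set $W^\circ\subset W$ on which all the $a$ and $P_a$ are regular. Thus for $\zeta\in W^\circ$, the wave $P_a(\zeta,x)e^{ix\cdot\zeta}$ has trace $a(\zeta)e^{ix'\cdot\pi\zeta}$.

For $t=\sum t_\gamma x'^\gamma\in\mathcal{T}$, and $f$ holomorphic on an open subset of $\C^m$ with values in $\C^p$, put
\[
[t,f](\zeta)=\sum_\gamma t_\gamma(\zeta)\cdot(D^\gamma f)(\pi\zeta).
\]
The value of $u$ on the trace $t\,e^{ix'\cdot\pi\zeta}$ is then $[t,\hat u](\zeta)$.

\begin{lemma}
(i) The entries of an amplitude are algebraic over $\C(\zeta')$.

(ii) Let $O\subset W$ be open in the euclidean topology, and let $f$ be holomorphic near $\pi(O)$. Suppose that $a(\zeta)\cdot f(\pi\zeta)=0$ on $O\cap W^\circ$ for every amplitude $a$ of $W$. Then for every $t\in\mathcal{T}$, $[t,f]$ vanishes at the points of $O$ where $t$ is regular.
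\end{lemma}

\noindent Proof: If $\vartheta$ is a $\C$-derivation of $\F$, then $\vartheta+i\,x\cdot\vartheta(\zeta)$ commutes with each $\zeta_j+D_j$. Hence $\mathcal{T}$ is stable under $\vartheta+i\,x'\cdot\vartheta(\zeta')$. It is also stable under $D_1,\ldots,D_m$.

(i) If $\vartheta(\zeta')=0$, then $\vartheta a\in Y$. Its pivot entries vanish, so $\vartheta a=0$. An element of $\F$ killed by all derivations over $\C(\zeta')$ is algebraic over that field.

(ii) For $j\leq m$, extend $\partial/\partial\zeta_j$ from $\C(\zeta')$ to a derivation $\vartheta_j$ of $\F$, and put $\nabla_j=\vartheta_j+ix_j$. The coefficients of highest degree of $t$ are multiples of derivatives of $t$, so they lie in $Y$. For $y\in Y$, the term of highest degree in $\nabla^\gamma y$ is $(ix')^\gamma y$. By induction on the degree, $t$ is a sum of terms $\nabla^\gamma y$ with $y\in Y$. On a dense open subset of $O$ we have $[y,f]=0$, and $[\nabla_jt',f]=\vartheta_j[t',f]$ for the finitely many $t'$ involved. So $[t,f]=0$ there, and the assertion follows by continuity. \eop

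\noindent Notation: $B(\xi,C)$ is the open ball in $\C^m$ of centre $\xi$ and radius $C$. The letters $c,N$ in estimates denote constants that may change from line to line. We refer to \cite{bcr} for semialgebraic sets and functions.

\begin{lemma}
Let $g\neq0$ be a polynomial on $\C^m$.

(i) There is a positive lower bound for $|g|$ at the points of distance at least $1$ from its zeros.

(ii) There is a $\lambda\geq1$ with the following property. For all $\xi\in\R^m$ and $L>0$, there is an $\eta\in\R^m$ such that $|\eta-\xi|\leq\lambda L$ and $g$ has no zero in $B(\eta,L)$.
\end{lemma}

\noindent Proof: (i) Take a unit vector $\theta$ at which the principal part $g_0$ of $g$ is not zero. Then $g(z+t\theta)=g_0(\theta)\prod(t-t_j)$ with all $|t_j|\geq1$. Put $t=0$.

(ii) Consider the polynomials of degree at most $\deg g$ whose maximum modulus on the real unit ball is $1$. Their gradients on $B(0,2)$ are bounded by some $\lambda\geq1$. So they have no zero at distance less than $1/\lambda$ from a point where the maximum is attained. Apply this to a multiple of $g(\xi+\lambda Lz)$. \eop

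By (i), the roots of an equation $\sum g_j(z)b^j=0$ with polynomial coefficients are bounded by $c(1+|z|)^N$ at distance at least $1$ from the zeros of the leading coefficient.

\begin{lemma}
Let $f:\R^m\to\C$ be semialgebraic. There are a polynomial $g\neq0$ and constants $c,N$ with the following property. If $\eta\in\R^m$, $L\geq1$, and $g$ has no zero in $B(\eta,2L)$, then $f$ extends holomorphically from the real points of this ball to the whole ball, and $|f(z)|\leq c(1+|z|)^N$ on $B(\eta,L)$. If $f$ is bounded on $\R^m$, we can take $N=0$.
\end{lemma}

\noindent Proof: Outside the zeros of some nonzero polynomial, $f$ is continuous and satisfies a polynomial equation $\Phi(x,f(x))=0$ with nonzero discriminant. Let $g$ be the product of that polynomial, the discriminant and the leading coefficient. On the ball the roots are holomorphic and distinct, so $f$ agrees with one of them at the real points. This root has the stated bound.

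Suppose that $|f|<a$ on $\R^m$. We can remove from $\Phi(z,b)$ any factors $b\pm a$, and then multiply $g$ by the nonzero polynomial $\Phi(z,a)\Phi(z,-a)$. The extension now omits the values $\pm a$, and $|f(\eta)|<a$. Schottky's theorem, applied on the complex lines through $\eta$, bounds it on $B(\eta,L)$ in terms of $a$ alone. \eop

Let $Z\subset\C^m\times\C^p$ be the Zariski closure of the set of points $(\pi\zeta,a(\zeta))$, where $W$ is dominant, $a$ is an amplitude of $W$, and $\zeta\in W^\circ$. By Lemma 2.1 (i), each component of $Z$ is generically finite over $\C^m$. We can therefore fix a polynomial $\Delta\neq0$ such that $U=\{\Delta\neq0\}\subset\C^m$ has these properties.

\smallskip
(a) Only dominant associated varieties meet $\pi^{-1}(U)$.

(b) Over $U$, $Z$ is a finite unramified covering, possibly empty. Over a ball in $U$ it is thus a disjoint union of graphs of holomorphic maps to $\C^p$. We call these maps the {\em sheets} over the ball.

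(c) Each minor of the matrix formed by the sheets vanishes either identically or nowhere. At distance at least $1$ from the zeros of $\Delta$, the sheets and the reciprocals of the nonzero minors are bounded by $c(1+|z|)^N$.

\smallskip
\noindent For (c), the entries of the sheets and the reciprocals of the nonzero minors are branches of finitely many algebraic functions. It suffices that $\Delta$ be divisible by the leading coefficients of their equations.

\medskip
\noindent Definition: Let $\xi\in\R^m$ and $B(\xi,C)\subset U$. A sheet over $B(\xi,C)$ is {\em tame} if its graph contains a point $(\pi\zeta,a(\zeta))$ as above with $|\im\zeta|<C$. We consider the condition
\begin{quote}
(H)\quad There is a $C>0$ such that, whenever $\xi\in\R^m$ and $B(\xi,C)\subset U$, the tame sheets over $B(\xi,C)$ span $\C^p$.
\end{quote}

By (c), it does not matter at which point of the ball the span is taken. By Hardt's triviality theorem, the statement that two points of $Z$ lie in the same sheet over $B(\xi,C)$ is semialgebraic in the two points, $\xi$ and $C$. Hence the set of $(\xi,C)$ for which the tame sheets span is semialgebraic.

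\section{Degree of autonomy of a smooth system}

\noindent Definition: $Q$ is {\em free} on $S$ if for every $f\in C^\infty(S)^p$ and every compact $K\subset S$, there is a $w\in\B$ with $Tw=f$ on $K$. It is {\em globally free} on $S$ if $T$ is surjective.

The {\em degree of autonomy} $\delta(\B)$ is the least codimension of a subspace on which some $Q$ with one row is free. Replacing `free' by `globally free' defines $\delta_g(\B)\geq\delta(\B)$. Both are $\infty$ if $\B=0$. Otherwise both are at most $n$, since some attribute is globally free on the zero subspace.

\medskip
The section is organised as follows. Propositions 3.1 and 3.2 show that (H) is necessary and sufficient for freeness. We then simplify (H) when $Q$ has one row, compare freeness with global freeness, and calculate $\delta(\B)$.

\begin{proposition}
If (H) fails, then there is an $f\in C^\infty(S)^p$ which does not agree near $0$ with the trace of any smooth solution defined near $0$ in $\R^n$.
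\end{proposition}

\noindent Proof: For each $C$ there is a real $\xi=\xi(C)$ such that $B(\xi,C)\subset U$ and the tame sheets do not span. We choose $\xi(C)$ semialgebraically, so that it grows at most like a power of $C$. By (c) and Cramer's rule, there is a holomorphic map $h:B(0,C)\to\C^p$, with one coordinate identically $1$, such that $b(\xi+z)\cdot h(z)=0$ for every tame sheet $b$. Further, there is an integer $N>0$ such that for all large $C$,
\[
|\xi|\leq C^N,\qquad |h|\leq C^N \text{ on } B(0,C/2).
\]

Fix an integer $j\geq1$. The constants $c$ below may depend on $j$ but not on $C$. Let $q$ be the Taylor polynomial of $h$ at $0$ of degree $d=2(N+j+1)$. The homogeneous term of $h$ of degree $e$ is bounded by $C^N(2|z|/C)^e$. So for large $C$,
\begin{equation}\label{taylor}
|q(z)|\leq cC^N(1+|z|)^d \text{ on } \C^m,\qquad |h-q|\leq cC^{-j-1} \text{ on } B(0,2\sqrt C).
\end{equation}
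Choose a smooth function $\phi$ on $S$, of integral $1$ and supported in $|x'|\leq1/j$. Then $|\hat\phi(z)|\leq c(1+|z|)^{-2d}e^{|\im z|/j}$. Define $u$, also smooth and supported in $|x'|\leq1/j$, by
\[
\hat u(\xi+z)=q(z)\hat\phi(z).
\]
Note that $|\hat u(\xi)|\geq1$.

Let $t_\nu(\zeta,x')e^{ix'\cdot\pi\zeta}$ be the trace of $P_\nu e^{ix\cdot\zeta}$, and let $s$ bound the degrees of the polynomials $t_\nu$. We claim that for large $C$,
\begin{equation}\label{small}
|[t_\nu,\hat u](\zeta)|\leq cC^{-j-1}(1+|\zeta|)^se^{2|\im\zeta|/j},\qquad\zeta\in V_\nu .
\end{equation}
Put $z=\pi\zeta-\xi$. By Cauchy's inequalities, the derivatives of $\hat u$ of order at most $s$ are bounded at $\pi\zeta$ by $cC^N(1+|z|)^{-d}e^{|\im\zeta|/j}$. This gives (\ref{small}) if $|z|\geq\sqrt C$. It also gives (\ref{small}) if $|\im\zeta|\geq C$, because $C^Ne^{-C/j}\leq cC^{-j-1}$.

The remaining points form an open set $O\subset V_\nu$. If $O$ is not empty, then $V_\nu$ is dominant by (a), and at the points of $O\cap V_\nu^\circ$ all its amplitudes lie on tame sheets. By Lemma 2.1 (ii), $[t_\nu,\hat u]$ does not change on $O$ when we replace $q$ by $q-h$. Now (\ref{taylor}) and Cauchy's inequalities give (\ref{small}) on $O$.

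Choose $C=C_j\geq j$ so large that $c\leq C$ in (\ref{small}), and write $u_j,\xi_j$ for $u,\xi$. Let $w$ be a smooth solution near a ball $|x|\leq r$. By (\ref{fp}) and (\ref{small}), the numbers $C_j^j\langle u_j,Tw\rangle$, $j\geq2/r$, are bounded. The supports of the $u_j$ shrink to $0$. So if the proposition were false, $C_j^j\langle u_j,f\rangle$ would be bounded for every $f\in C^\infty(S)^p$. The Banach-Steinhaus theorem would then give $c',s'$, independent of $j$, such that
\[
C_j^j\leq C_j^j|\hat u_j(\xi_j)|\leq c'(1+|\xi_j|)^{s'}\leq c'(1+C_j^N)^{s'}.
\]
This is impossible for large $j$. \eop

For the converse we use two standard results.

\medskip
\noindent Two constants theorem \cite{kl}: Let $\Omega\subset\C^m$ be a ball, let $E\subset\Omega$ contain a nonempty open subset of $\R^m$, and let $K\subset\Omega$ be compact. There is a $\theta\in(0,1)$ such that $\sup_K|\varphi|\leq(\sup_E|\varphi|)^\theta(\sup_\Omega|\varphi|)^{1-\theta}$ for all bounded holomorphic $\varphi$ on $\Omega$.

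\medskip
\noindent Surjectivity criterion \cite[26.1]{mv}: A continuous linear map of Fr\'echet spaces is surjective if and only if, under its transpose, the inverse image of every equicontinuous set is equicontinuous.

\medskip
We must therefore study the $u\in\mathcal{E}'(S)^p$ which satisfy, for given $s$ and $r$,
\begin{equation}\label{polar}
|\langle u,Tw\rangle|\leq\|w\|_{s,r}\qquad\text{for all } w\in\B .
\end{equation}

\begin{proposition}
Suppose that (H) holds, and let $s,r,\rho$ be given. There are $c,N$ such that $|\hat u(\xi)|\leq c(1+|\xi|)^N$ on $\R^m$ for every $u$ which satisfies (\ref{polar}) and is supported in $|x'|\leq\rho$.
\end{proposition}

\noindent Proof: As $\B$ is invariant under translations, the regularisations of $u$ satisfy the same hypotheses with $r+1$ and $\rho+1$. We may thus assume that $u$ is smooth. No constant below depends on $u$ or $\xi$.

{\em Selection of waves.} Let $C$ be as in (H). For each real $y$ with $B(y,C)\subset U$, choose $p$ independent tame sheets over $B(y,C)$. For each of them choose a frequency and an amplitude which show that it is tame. We obtain waves
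\[
w^j_y=P^j(y,x)e^{ix\cdot\zeta^j(y)},\qquad Tw^j_y=a^j(y)e^{ix'\cdot\gamma^j(y)},\qquad j=1,\ldots,p,
\]
where $\gamma^j=\pi\zeta^j$, $|\im\zeta^j|<C$ and $|\gamma^j(y)-y|<C$. The $P^j$ have bounded degree in $x$. All these choices can be made semialgebraically in $y$. For the other real $y$, put $\zeta^j=(y,0)$, $P^j=0$ and $a^j=0$.

Apply Lemma 2.3 to the coordinates of $\zeta^j$ and $a^j$, to the coefficients of $P^j$, and to the coordinates of the bounded map $\gamma^j(y)-y$. Let $g$ be the product of $\Delta$ and the resulting polynomials. Let $c_0$ be the resulting bound for the extensions of the maps $\gamma^j(y)-y$; it does not depend on the ball. Fix $L>\max(1,C,c_0)$.

Given $\xi\in\R^m$, Lemma 2.2 provides a real $\eta$ such that $|\eta-\xi|\leq8\lambda L$ and $g$ has no zero in $B(\eta,8L)$. On $\Omega=B(\eta,4L)$ the selected functions extend holomorphically and are bounded by $c(1+|\xi|)^N$, and $|\gamma^j(z)-z|\leq c_0$.

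The map $(\gamma^j,a^j)$ takes the real points of $\Omega$ into $Z$, and hence takes all of $\Omega$ into $Z$. As $\Omega$ is connected, $a^j=b^j\circ\gamma^j$ for a single sheet $b^j$ over $B(\eta,8L)$. The sheets $b^1,\ldots,b^p$ are independent, by the choice made at $y=\eta$. Moreover
\begin{equation}\label{cover}
\gamma^j(B(\eta,2L))\supset B(\eta,L).
\end{equation}
Indeed, for $z_0\in B(\eta,L)$ the map $z\mapsto z_0+z-\gamma^j(z)$ takes the closed ball of radius $c_0$ about $z_0$ to itself, and so has a fixed point.

{\em Interpolation.} Let $H(\xi)$ be the supremum of $|\hat u|$ on $B(\xi,24\lambda L)$. The function $\varphi_j=a^j\cdot(\hat u\circ\gamma^j)$ is holomorphic on $\Omega$, and bounded there by $c(1+|\xi|)^NH(\xi)$. At a real point $y\in\Omega$ it equals $\langle u,Tw^j_y\rangle$. Since $|\im\zeta^j(y)|<C$, (\ref{polar}) bounds this value by $c(1+|\xi|)^N$. The two constants theorem now gives
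\[
|\varphi_j|\leq c(1+|\xi|)^NH(\xi)^{1-\theta}\quad\text{on } B(\eta,2L).
\]
By (\ref{cover}) the same bound holds for $b^j\cdot\hat u$ on $B(\eta,L)$. By (c) and Cramer's rule, it holds there for $\hat u$, with other $c,N$. Apply the two constants theorem again, to the balls about $\eta$ of radii $L$, $8\lambda L$ and $16\lambda L$. With a new $\theta\in(0,1)$ we obtain
\begin{equation}\label{interp}
|\hat u(\xi)|\leq c(1+|\xi|)^NH(\xi)^{1-\theta}.
\end{equation}

{\em Conclusion.} With this $N$, let $J=\sup_{\R^m}|\hat u(\xi)|(1+|\xi|)^{-N/\theta}$. It is finite because $u$ is smooth. Fix a test function $\chi$ equal to $1$ near the ball that supports $u$. Then $\hat u(z)=(2\pi)^{-m}\int_{\R^m}\hat u(y)\hat\chi(z-y)\,dy$, and so $H(\xi)\leq cJ(1+|\xi|)^{N/\theta}$. Substituting in (\ref{interp}) gives $J\leq cJ^{1-\theta}$, that is, $J\leq c^{1/\theta}$. \eop

\begin{thm}
For any $R$ and $Q$, and any subspace $S\neq0$, the following are equivalent.

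(i) Every $f\in C^\infty(S)^p$ agrees near $0$ with the trace of a smooth solution defined near $0$.

(ii) $Q$ is free on $S$.

(iii) Condition (H) holds.
\end{thm}

\noindent Proof: Clearly (ii) implies (i), and (i) implies (iii) by Proposition 3.1. Assume (iii), and let $K\subset S$ be a closed ball about $0$. The dual of $C^\infty(K)^p$ consists of the $u$ supported in $K$. By Proposition 3.2, those that satisfy (\ref{polar}) form an equicontinuous set. Hence $\B\to C^\infty(K)^p$ is surjective. \eop

\noindent Remark: Take one equation, monic of degree $p$ in $\zeta_n$ and without repeated factors, with the data $w,D_nw,\ldots,D_n^{p-1}w$ on $x_n=0$. The sheets are $(1,\tau,\ldots,\tau^{p-1})$, where $\tau(\zeta')$ runs over the roots. So (H) asks that every root have bounded imaginary part somewhere in each ball. This is the two-sided form of the condition in \cite{hc}.

\medskip
Now let $Q$ have one row. Let $\mathfrak{a}$ be the annihilator of its class in $M$, and let $V_Q\subset V$ be the variety of $\mathfrak{a}$. By injectivity, $Q(D)$ maps $\B$ onto the scalar behavior defined by $\mathfrak{a}$. In questions of freeness and global freeness we may therefore assume that $k=1$, $Q=1$ and $V=V_Q$.

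\begin{corr}
A single row $Q$ is free on $S$ if and only if
\[
\sup_{\xi\in\R^n}\dist(\xi+S^\perp,V_Q)<\infty .
\]
\end{corr}

\noindent Proof: For $S=0$ both statements say that $V_Q$ is not empty. Let $S\neq0$, and make the above reduction. The inequality says that for some $C$, every ball $B(\xi,C)$ with real centre contains a point $\pi\zeta$ with $\zeta\in V$ and $|\im\zeta|<C$. Each dominant $W$ has the single amplitude $1$, and $W^\circ$ is dense in $W$. So by (a), condition (H) is the same statement for the balls contained in $U$. By Lemma 2.2 (ii), it then holds for all balls after $C$ is increased. \eop

The {\em cone at infinity} of a variety $W$ is the set $W_\infty$ of limits of sequences $\epsilon_j\zeta_j$, where $\zeta_j\in W$ and $\epsilon_j\to0$ in $\C$.

\begin{proposition}
Let $Q$ be free on $S\neq0$. It is globally free on $S$ in each of the following cases.

(i) $R$ is square and $\det R\neq0$.

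(ii) $Q$ has one row and $\pi((V_Q)_\infty)$ is dense in $\C^m$.
\end{proposition}

\noindent Proof: By Theorem 3.1, Proposition 3.2 and the surjectivity criterion, it suffices to show that the $u$ satisfying (\ref{polar}) are supported in a common compact set.

(i) By the Hahn-Banach theorem, $w\mapsto\langle u,Tw\rangle$ agrees on $\B$ with some $g\in\mathcal{E}'(\R^n)^k$ supported in $K=\{|x|\leq r\}$. As $R(D)$ is surjective on $C^\infty(\R^n)^k$, there is a $v\in\mathcal{E}'(\R^n)^k$ with
\begin{equation}\label{div}
Q(-D)^{\sf T}(u\otimes\delta_0)-g=R(-D)^{\sf T}v .
\end{equation}
Let $P(\zeta)=\det R(-\zeta)$, with principal part $P_0$. Then $P(D)v=0$ outside $S\cup K$. By the theorem of supports, $|x''|\leq r$ on $\supp v$.

Freeness forces $m<n$. Choose two finite sets of unit vectors, $\{\eta\}$ positively spanning $\R^m$ and $\{\theta\}$ positively spanning $\R^{n-m}$. For a general choice none of the polynomials $t\mapsto P_0(t\eta,\theta)$ is zero. So there is an $\epsilon>0$ such that none of them vanishes for $0<t\leq\epsilon$. Let $\Pi\subset S$ be the polytope defined by the inequalities $\eta\cdot x'\leq r+r/\epsilon$. It does not depend on $u$.

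Suppose that $x_0\in\supp v$, with $x_0'\notin\Pi$ and $x_0''\neq0$. Pick $\eta,\theta$ such that $\eta\cdot x_0'>r+r/\epsilon$ and $a=\theta\cdot x_0''>0$. There is a smooth function $\chi$ on $\R$ with
\[
0<\chi'\leq\epsilon,\qquad\chi(\eta\cdot x_0')=0,\qquad\chi<a,\qquad\chi(r)<-r .
\]
The function $\theta\cdot x''+\chi(\eta\cdot x')$ equals $a$ at $x_0$, and is less than $a$ on $S\cup K$. Its maximum on $\supp v$ is thus attained outside $S\cup K$. Its gradient is nowhere characteristic, and this contradicts Holmgren's theorem \cite[Theorem 8.6.5]{h}.

Over $S\setminus\Pi$, therefore, $g=0$ and $v$ is a finite sum $\sum v_\alpha\otimes(-D'')^\alpha\delta_0$. Equating coefficients in (\ref{div}) gives a finite system $\tilde Q(-D')u=\tilde R(-D')(v_\alpha)$ on $S\setminus\Pi$. Here the columns of $\tilde Q$ are the rows of $Q$, and those of $\tilde R$ are the rows of $R$ multiplied by the $\zeta''^\alpha$, all written in the monomial basis of $A^k$ over $\C[\zeta']$.

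The rows of $Q$ are independent over $\C[\zeta']$ in $M$, because a relation would be a differential equation satisfied by all traces. By linear algebra over $\C(\zeta')$, there are a polynomial matrix $\Lambda$ and a polynomial $f\neq0$ with $\Lambda\tilde R=0$ and $\Lambda\tilde Q=fI$. So $f(-D')u=0$ outside $\Pi$, and the theorem of supports gives $\supp u\subset\Pi$.

(ii) Assume that $k=1$ and $Q=1$. Applied to $e^{ix\cdot\zeta}$, (\ref{polar}) gives $|\hat u(\pi\zeta)|\leq(1+|\zeta|)^se^{r|\zeta|}$ on $V$. Let $W$ be a component of $V$ with $\pi(W_\infty)$ dense, and let $\mathcal{W}\subset\C^{n+1}$ be the closure of $\{(\epsilon\zeta,\epsilon):\zeta\in W,\ \epsilon\neq0\}$. It is irreducible, and its fibre at $\epsilon=0$ is $W_\infty$, of dimension $\dim W$.

For general $\eta\in\R^m$, the map $(z,\epsilon)\mapsto(\pi z,\epsilon)$ on $\mathcal{W}$ has over $(\eta,0)$ a nonempty fibre of dimension $\dim\mathcal{W}-(m+1)$. By Remmert's open mapping theorem, it is open at a point $(z,0)$ of this fibre. So for $\xi\in\R^m$ and all large $t\in\C$, we have $\xi+t\eta=\pi\zeta$ with $\zeta\in W$ and $|\zeta|\leq(|z|+1)|t|$. Hence $t\mapsto\hat u(\xi+t\eta)$ has exponential type at most $r'=r(|z|+1)$.

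By the Paley-Wiener theorem, the image of $e^{ix'\cdot\xi}u$ under $x'\mapsto\eta\cdot x'$ is supported in $[-r',r']$. As this holds for all $\xi$, $u$ is supported in the slab $|\eta\cdot x'|\leq r'$. The slabs of $m$ independent vectors $\eta$ have compact intersection. \eop

We can now calculate the degree of autonomy.

\begin{thm}
Let $\B\neq0$ have characteristic variety $V$. Then
\[
\delta(\B)=\min\Big\{\dim N : N\subset\R^n \text{ a subspace},\ \sup_{\xi\in\R^n}\dist(\xi+N,V)<\infty\Big\},
\]
and this degree is attained by a constant linear combination of the attributes. If $R$ is square, or if $V$ is a cone (for instance if each law is homogeneous), then $\delta_g(\B)=\delta(\B)$.
\end{thm}

\noindent Proof: We always have $V_Q\subset V$. For each minimal prime $\mathfrak{p}$ of $M$, the constant rows whose class vanishes in $M_\mathfrak{p}$ form a proper subspace of $\C^k$. So $V_Q=V$ for a general constant row $Q$, and Corollary 3.1 gives the formula.

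If this $Q$ is free on $S$, then $\pi(V)$ is dense, by Corollary 3.1 and Lemma 2.2 (ii). If $V$ is a cone, then $V_\infty=V$ and Proposition 3.3 (ii) applies. This includes a square $R$ with $\det R=0$, where $V=\C^n$. The other square systems are covered by Proposition 3.3 (i). \eop

\noindent Remark: The formula is a first order statement about real numbers. So $\delta(\B)$ can be computed by quantifier elimination when the coefficients of $R$ are algebraic numbers. If only single attributes are admitted, as in \cite{sr}, the same formula holds with the minimum taken also over the $k$ varieties $V_Q$ of the attributes.

\medskip
\noindent {\bf Example} (scalar systems):

\smallskip
\noindent (i) For the heat and Laplace equations, the part of $V$ where $|\im\zeta|\leq C$ is bounded, so $\delta=n$. For the Schr\"odinger equation, every real line in the direction of the time frequency meets $V$, so $\delta=1$.

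\smallskip
\noindent (ii) Let the symbol be a real nondegenerate indefinite quadratic form, and let $\nu\neq0$ be a real null vector. The form has degree $1$ on almost every real line parallel to $\nu$, so almost all these lines meet $V$. Thus every smooth function on a characteristic hyperplane extends to a global solution of the wave equation, and likewise of the ultrahyperbolic equation.

\smallskip
\noindent (iii) The system $D_2w=(D_1^4+D_1^3)w$, $D_3w=D_1^6w$ on $\R^3$ has $\delta=2$ and $\delta_g=3$. Here $V$ is the curve $\zeta=(z,z^4+z^3,z^6)$. So $w$ is free on the $x_1$-axis, and nothing is free on a plane. For $z=a+ib$,
\[
\im\zeta_2=b\,\big(4a(a^2-b^2)+3a^2-b^2\big),\qquad\im\zeta_3=b\,\big(2a(3a^2-b^2)(a^2-3b^2)\big).
\]
The two factors that multiply $b$ cannot both stay bounded as $z\to\infty$. Indeed their leading terms would force $a/b\to0$, the second would then force $a\to0$, and the first would be asymptotic to $-b^2$. Hence $|\im\zeta|/|b|\to\infty$ as $z\to\infty$ with $b\neq0$.

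In particular, if $\im\zeta$ is bounded and $z$ is large, then $b=O(|a|^{-5})$, and $\zeta$ is at a bounded distance from the real curve. A real linear form that is not a multiple of $\zeta_1$ has even degree on this curve. By Corollary 3.1, nothing is free on any other line.

It also follows that $|e^{it\zeta_1}|\leq c_te^{|\im\zeta|}$ on $V$ for each real $t$. By the extension theorem with bounds \cite[Section 7.7]{hs}, $e^{it\zeta_1}$ agrees on $V$ with an entire function bounded by $c_t'(1+|\zeta|)^se^{|\im\zeta|}$, where $s$ does not depend on $t$. The ideal of laws is prime, so (\ref{fp}) holds with the single multiplier $1$. By the Paley-Wiener theorem, $|w(t,0,0)|\leq c_t''\|w\|_{s+4,2}$ on $\B$.

If $T$ were surjective, the open mapping theorem would give a continuous seminorm on $C^\infty(\R)$, multiples of which bound the evaluations at all points $t$. There is no such seminorm. So $w$ is not globally free on the axis. Nor is any $Q(D)w$, as it lies in $\B$. \eop

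\section{The generic smooth system}

Let $\K$ be $\R$ or $\C$, and let $\beta=\dim_\R\K$. Fix $d\geq1$ and $\ell\geq k$, and put
\[
s=\ell-k+1,\qquad\kappa=\beta s .
\]
Let $\mathcal{M}_{\ell,k}(d)$ be the space of $\ell\times k$ matrices $E(\partial)$ of operators of order at most $d$ with coefficients in $\K$. We regard it as a real vector space, with its Zariski topology. In our earlier notation $R(\zeta)=E(i\zeta)$, and trajectories remain complex valued.

Let $E_d$ be the homogeneous part of $E$ of degree $d$. Let $\Sigma$ be the cone of $\xi\in\R^n\setminus0$ at which $E_d(\xi)$ is not injective. The system is {\em elliptic} if $\Sigma$ is empty. Let $X$ be the product of the unit spheres of $\R^n$ and $\K^k$, and let $I\subset X$ be the zero set of the map
\[
X\longrightarrow\K^\ell,\qquad(\sigma,v)\mapsto E_d(\sigma)v .
\]

\noindent Definition: The system is {\em transversal} if $0$ is a regular value of this map, and the points with $\dim_\K\ker E_d(\sigma)=1$ are dense in $I$. In particular, an elliptic system is transversal.

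\medskip
Let $\Sigma_j\subset\Sigma$ be the set where $E_d(\xi)$ becomes injective on deleting column $j$. The union of the $\Sigma_j$ is the part of $\Sigma$ where the kernel is a line. Let $V_j$ be the variety $V_Q$ of the attribute $w_j$.

\begin{proposition}
The transversal systems contain a nonempty Zariski open subset of $\mathcal{M}_{\ell,k}(d)$. For a transversal non-elliptic system, $\Sigma$ and at least one $\Sigma_j$ have dimension $n-\kappa$.
\end{proposition}

\noindent Proof: For fixed $(\sigma,v)$, the map $E\mapsto E_d(\sigma)v$ is linear and surjective. So the triples $(E,\sigma,v)$ with $E_d(\sigma)v=0$ form a vector bundle over $X$. By Sard's theorem, $0$ is a regular value for almost every $E$, and $I$ is then empty or a manifold of dimension $n-2+\beta(k-\ell)$.

In each fibre of the bundle, the $E$ for which the kernel is larger than a line form a proper algebraic subset. So for almost every $E$, the corresponding subset of $I$ has smaller dimension than $I$, or is empty. The non-transversal systems thus form a semialgebraic null set, and lie in a proper algebraic subset.

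The fibres of $(\sigma,v)\mapsto\sigma$ on $I$ have dimension at least $\beta-1$, with equality on a dense subset lying over $\bigcup\Sigma_j$. So both $\Sigma$ and $\bigcup\Sigma_j$ have dimension $\dim I-(\beta-1)+1=n-\kappa$. \eop

\begin{lemma}
Let the system be transversal.

(i) For each $C$, the points $\zeta\in V$ with $|\im\zeta|\leq C$ lie at a bounded distance from $\Sigma\cup\{0\}$.

(ii) The points of $\Sigma_j$ lie at a bounded distance from $V_j$.
\end{lemma}

\noindent Proof: (i) Write $\re\zeta=t\sigma$ with $|\sigma|=1$ and $t$ large, and take a unit vector $v\in\C^k$ with $E(i\zeta)v=0$. Then $|E_d(\sigma)v|\leq c/t$. If $\K=\R$, replace $v$ by the larger of its real and imaginary parts, normalised. If $I$ is empty, the inequality bounds $t$. Otherwise, as $X$ is compact and $0$ is a regular value, $(\sigma,v)$ lies within $c/t$ of $I$. So $t\sigma$ lies within $c$ of $\Sigma$.

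(ii) Let $I_j$ be the closure of the part of $I$ over $\Sigma_j$, and let $(\sigma_0,v_0)\in I_j$. The polynomial map
\[
G(z,v,\epsilon)=(\epsilon/i)^dE(iz/\epsilon)v
\]
equals $E_d(z)v$ at $\epsilon=0$. Its complex differential in $(z,v)$ is surjective at $(\sigma_0,v_0,0)$. By the implicit function theorem, its nearby zeros have a holomorphic parametrisation $(z(y,\epsilon),v(y,\epsilon))$, with $y$ in a polydisc.

We have $v_j\neq0$ over $\Sigma_j$. So $v_j(\cdot,\epsilon)$ is not identically zero for $\epsilon=0$, and hence not for any small $\epsilon$. If $\epsilon\neq0$ and $v_j(y,\epsilon)\neq0$, then $v\,e^{ix\cdot z/\epsilon}$ is a wave with nonzero $j$-th attribute, and therefore $z(y,\epsilon)/\epsilon\in V_j$. By continuity this holds for all $y$. On a smaller polydisc, $|z(y,\epsilon)-z(y,0)|\leq c|\epsilon|$.

Put $\epsilon=1/t$. We find that $t\sigma$ lies within $c$ of $V_j$, for all large $t$ and all $(\sigma,v)\in I$ near $(\sigma_0,v_0)$. The assertion follows because $I_j$ is compact. \eop

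We still have to project $\Sigma_j$ densely to a space of its own dimension. A general projection may miss an open set, as it can for the light cone. We use instead the classical fact that projection from a smooth point of a variety lowers the degree by one. This extends Example (ii) above.

\begin{lemma}
Let $\Gamma\subset\R^n\setminus0$ be a Zariski open subset of a real algebraic cone, invariant under nonzero real scalars and of dimension $m\geq1$. Then there is a linear map $\R^n\to\R^m$ under which $\Gamma$ has dense image.
\end{lemma}

\noindent Proof: Let $W$ be a component of dimension $m-1$ of the Zariski closure of the image of $\Gamma$ in $\mathbb{P}^{n-1}(\C)$. The points coming from $\Gamma$ are Zariski dense in $W$, so $W$ is defined over $\R$. Every real point of $W$ outside some proper subvariety $W_0$ comes from $\Gamma$.

We claim that some real linear projection $W\dashrightarrow\mathbb{P}^{m-1}$ is generically finite of odd degree. If $\deg W$ is odd, a general real projection will do. If it is even, then $W$ is not linear, so it has a smooth real point which is not a vertex of $W$. Projection from this point maps $W$ with some finite degree $e$ to a variety $W'$, and $e\deg W'=\deg W-1$. Follow it by a general real projection of $W'$.

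The fibre over a general real point of $\mathbb{P}^{m-1}$ now consists of an odd number of points, none of them in $W_0$. Complex conjugation fixes one of them, and this point comes from $\Gamma$. \eop

\begin{thm}
Let $\ell\geq k$, and let $\B$ be defined by a transversal element of $\mathcal{M}_{\ell,k}(d)$.

(i) If the system is not elliptic, then
\[
\delta(\B)=\delta_g(\B)=
\begin{cases}
\ell-k+1 & \text{if } \K=\R,\\
2(\ell-k+1) & \text{if } \K=\C,
\end{cases}
\]
and one of the attributes is globally free on a subspace of this codimension.

(ii) If it is elliptic and $\B\neq0$, then $\delta(\B)=\delta_g(\B)=n$.

\noindent In both cases the degree of autonomy is the codimension of $\Sigma\cup\{0\}$ in $\R^n$.
\end{thm}

\noindent Proof: Let $\dim S>\dim(\Sigma\cup\{0\})$. The closure of $\pi(\Sigma\cup\{0\})$ is a proper closed cone in $S$, so there are points of $S$ arbitrarily far from it. By Lemma 4.1 (i) and Corollary 3.1, no row is free on $S$. This proves (ii), and with Proposition 4.1 it gives $\delta(\B)\geq\kappa$ in (i).

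In case (i), choose $j$ with $\dim\Sigma_j=n-\kappa$, and apply Lemma 4.2 to $\Sigma_j$. Let $S$ be the orthogonal complement of the kernel of the resulting map. Then $\Sigma_j+S^\perp$ is dense in $\R^n$. By Lemma 4.1 (ii) and Corollary 3.1, $w_j$ is free on $S$. Lemma 4.1 (ii) also shows that $\Sigma_j\subset(V_j)_\infty$, so $\pi((V_j)_\infty)$ is dense. By Proposition 3.3 (ii), $w_j$ is globally free on $S$. \eop

Whether there is one generic value depends on whether elliptic systems of the given size and order exist.

\begin{corr}
Let $\kappa<n$.

(i) If $\K=\R$ and $d\binom{\ell}{k-1}$ is odd, then $\delta=\ell-k+1$ on a nonempty Zariski open subset of $\mathcal{M}_{\ell,k}(d)$.

(ii) If $d$ is even, then $\delta=\kappa$ on one nonempty euclidean open subset of $\mathcal{M}_{\ell,k}(d)$, and $\delta\geq n$ on another. So $\delta$ is constant on no nonempty Zariski open subset.
\end{corr}

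\noindent Proof: (i) We exclude ellipticity by the argument of Stiefel and Hopf. An elliptic $E_d$ embeds a trivial bundle of rank $k$ in $\mathcal{O}(d)^{\ell}$ over $\mathbb{P}^{n-1}(\R)$, with a quotient of rank $s-1$. The Stiefel-Whitney class of degree $s$ of $\mathcal{O}(d)^\ell$ must then vanish. It is $d^s\binom{\ell}{s}$ times the generator of the cohomology in degree $s\leq n-1$, and so it is not zero.

(ii) As $\kappa\leq n-1$, there is a surjective real linear map $(\lambda_1,\ldots,\lambda_s):\R^{n-1}\to\K^s$ in the variables $\xi_1,\ldots,\xi_{n-1}$. Consider
\begin{equation}\label{model}
E_d=\begin{pmatrix}|\xi|^dI_{k-1}&0\\0&a_1\\ \vdots&\vdots\\0&a_s\end{pmatrix},\qquad a_j=\xi_n^{d-1}\lambda_j .
\end{equation}
At the pair of last basis vectors, $E_d(\sigma)v$ vanishes and is a submersion. So all nearby systems are non-elliptic, and Proposition 4.1 and Theorem 4.1 give the first open set. If we replace $a_1$ by $|\xi|^d$, then all nearby systems are elliptic. \eop

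\section{Strength of smooth controllers}

A controller $\mathcal{C}$ imposes further laws on a system $\B$, and the controlled system is $\B\cap\mathcal{C}$. For $\B\neq0$ its {\em strength} is defined in \cite{sr} as $\varsigma(\mathcal{C},\B)=\delta(\B\cap\mathcal{C})-\delta(\B)$. On the lattice, a nonzero controlled system with $\ell+\ell'\geq k$ laws has degree at most $\ell+\ell'-k+1$, and generic laws attain this bound. For smooth systems there is no such bound.

\begin{thm}
Let $\B$ and $\mathcal{C}$ be defined by $\ell$ and $\ell'$ laws of order at most $d$, with coefficients in $\K$. Suppose that $\ell+\ell'\geq k$, and put $\kappa'=\beta(\ell+\ell'-k+1)$.

(i) There is a nonempty Zariski open set of pairs on which the following holds. If the controlled system is not elliptic, then $\varsigma(\mathcal{C},\B)=\kappa'$ when $\ell<k$, and $\varsigma(\mathcal{C},\B)=\beta\ell'$ when $\ell\geq k$.

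(ii) Let $d$ be even, $\ell<k$ and $\kappa'<n$. For every $\B$ in some nonempty euclidean open set, there is a nonempty euclidean open set of controllers of strength $\kappa'$, and another of controllers of strength at least $n$.
\end{thm}

\noindent Proof: (i) By Proposition 4.1, we may assume that the controlled system is transversal, and that $\B$ is too when $\ell\geq k$. Then $\delta(\B\cap\mathcal{C})=\kappa'$. If $\ell<k$, the characteristic variety of $\B$ is $\C^n$, and $\delta(\B)=0$. If $\ell\geq k$, then $\B$ is not elliptic either, and $\delta(\B)=\beta(\ell-k+1)$.

(ii) Take the matrix (\ref{model}) with $\ell+\ell'$ rows, and its elliptic modification. They have the same first $\ell$ rows, and we take the laws of $\B$ near these rows. Controllers near the remaining rows give non-elliptic systems in the first case, and elliptic systems in the second. For $\B$ outside a proper algebraic subset, the controlled system is transversal for an open dense set of controllers. Now apply Theorem 4.1. \eop

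\noindent Remark: Theorem 3.2 calculates $\delta$ for every system, but we have calculated $\delta_g$ only for square systems, for those whose characteristic variety is a cone, and for transversal ones. Example (iii) of Section 3 shows that $\delta_g$ also depends on frequencies far from $\R^n$. We do not know whether it has an algebraic description in general.

\end{document}
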